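\documentclass[fleqn,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[a4paper]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{defin}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\textsc{Detection of synchrony of every order with delay\\ in the injection model}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coincidence tests detect that a group of neurons is dependent, but not that all its members take part in common events. This second question is usually thought to need prohibitively many trials when the group is large. We study it in the injection model: $n$ independent spike trains receive Poisson distributed synchronous events, which involve arbitrary overlapping subsets and have an unknown jitter of at most $\delta$. Firing rates are at most $\lambda$, and both bounds are known. From $M$ independent and identically distributed trials, we estimate the synchrony rates of all patterns of at most $L$ neurons, on all time windows at once, with error $(L/M)^{\gamma/2}$ up to logarithmic factors, where $\gamma=\min\{1,1/(e^{\lambda\delta}-1)\}$. The number of trials thus grows essentially linearly with the order of the synchrony. This rate is minimax up to logarithmic factors, provided that $L\geq(\log M)^6$ in the case $\lambda\delta>\log 2$. Hence there is a phase transition at $\lambda\delta=\log 2$. We deduce a test of all patterns and windows with a non-asymptotic control of the family-wise error rate. In contrast, estimating the rate of the events which involve exactly a given pair of neurons can require $\exp(cn^{1/3})$ trials. Computing time is not addressed.
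\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A neuronal assembly is a group of neurons which are activated together. In a recording of several spike trains, an activation should appear as one spike from each member within a few milliseconds. These spikes carry no label. They are mixed with the spontaneous activity of each neuron and with the activations of the other assemblies to which it belongs. A basic question is how many trials are needed to find out which groups are activated together, and how often.

The Unitary Events method \citep{Grun2002} compares the number of coincidences in binned spike trains with its expected value under independence. Binning was replaced by a delayed coincidence count for two neurons \citep{Grun1999,MTGAUE}, and permutation tests are available in that case \citep{Albert2015}. \citet{CL} studied the delayed count for any fixed number of homogeneous Poisson spike trains and derived an asymptotic independence test. Two difficulties remain. The first is stated in their conclusion: the small p-values are not reliable enough to test the $2^n-n-1$ patterns of $n$ neurons on many windows. The second is that a dependent pattern need not be an assembly. If neurons $3$ and $4$ share events, then $\{1,3,4\}$ is dependent even when neuron $1$ is independent of both.

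Higher-order synchrony has been approached through log-linear models \citep{Martignon2000} and through pattern mining with surrogate data \citep{Torre2013}. It has a direct meaning in the injection model, where common events are added to independent trains \citep{Grun1999,Kuhn2003,Bauerle2005}. The number of parameters is exponential in $n$, and the sample size is regarded as a main obstacle. For this reason \citet{Ehm2007} and \citet{Staude2010} work with the total spike count of the population. They obtain information on the sizes of the events, and give up the identity of the neurons.

We show that, as far as the number of trials is concerned, this identity need not be given up. Let $\lambda$ bound the firing rates and let $\delta$ bound the duration of an event. Up to logarithmic factors,
\begin{equation}\label{eq:intro}
M=L\,\varepsilon^{-2\max\{1,\;e^{\lambda\delta}-1\}}
\end{equation}
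trials suffice to estimate within $\varepsilon$ the mean number of events shared by each pattern of at most $L$ neurons, on each window. No assumption is made on the number of assemblies, their overlaps or the law of the jitter, and stationarity is not needed. The factor $L$ and the exponent in \eqref{eq:intro} are both optimal. When $\lambda\delta>\log2$, we prove this for $L\geq(\log M)^6$.

The closest mathematical work concerns \emph{lossy population recovery} \citep{Dvir2012,Moitra2013,De2017}. There one estimates the law of a binary vector from samples whose coordinates are erased independently with a known probability $p$. \citet{PSW} found the optimal exponent $2\max\{1,p/(1-p)\}$; see also \citet{PW}. This is the exponent in \eqref{eq:intro} for $p=1-e^{-\lambda\delta}$, the probability that an accidental spike hides the absence of a neuron from an event. We borrow several tools from these works and indicate them below. Their results do not apply to spike trains, for three reasons. The events are not observed one by one. An accidental spike cannot be recognized, whereas an erasure is visible. Above all, accidental spikes come in part from other events, so they are dependent, with an unknown law having exponentially many parameters. Our main theorem says that none of this changes the exponent.

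Section \ref{sec:notions} defines the quantities of interest. Section \ref{sec:study} gives the estimator, its error bound and the multiple test. The lower bounds are stated in Section \ref{sec:opt}, and Section \ref{sec:conclusion} discusses the limits of the results. The proofs are gathered in Section \ref{sec:proofs}.

\section{Notions of synchrony and the classical estimator}\label{sec:notions}

We record $n\geq2$ spike trains $N_1,\dots,N_n$ on $[a,b]$, and $N_j(I)$ is the number of spikes of neuron $j$ in the interval $I$. A \emph{pattern} is a subset $\cL$ of $\{1,\dots,n\}$ with at least two elements. A \emph{window} is a closed subinterval of $[a,b]$. We fix $\lambda>0$ and $0<\delta<b-a$. The letters $c$ and $C$ denote positive constants which depend only on $\lambda$, $\delta$ and $b-a$, and which may change from line to line.

\subsection{Two notions of synchrony}

An \emph{event} $x$ consists of a non-empty set of neurons $A(x)$ and of real spike times $(x_j)_{j\in A(x)}$ such that $\max_jx_j-\min_jx_j\leq\delta$. For an interval $I$, let
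\[
A_I(x)=\{j\in A(x):x_j\in I\}.
\]
Events occur according to a Poisson process with intensity measure $\nu$. The \emph{synchrony rate} of the pattern $\cL$ on the window $W$ is
\[
\theta(\cL,W)=\nu\{x:\cL\subset A_W(x)\}.
\]
It is the mean number, per trial, of events which make every neuron of $\cL$ fire in $W$. Other neurons may take part in these events.

One may instead count the events which involve the neurons of $\cL$ and no others. By analogy with the constellations of the Unitary Events method, we call
\[
\theta^{=}(\cL,W)=\nu\{x:A(x)=A_W(x)=\cL\}
\]
the \emph{constellation rate}. Section \ref{sec:opt} shows that it is much harder to estimate.

\subsection{The empirical cumulant}

In the model below, $\theta(\cL,W)$ is the joint cumulant of the counts $(N_j(W))_{j\in\cL}$. It is therefore determined by the law of the data. It vanishes when $\cL$ splits into two independent groups of neurons.

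This suggests using the empirical cumulant, which behaves badly for large patterns. Suppose that $L$ trains are all equal to one Poisson process, with mean count $s$ on $W$. The influence function of the empirical cumulant is then a monic polynomial of degree $L$ in a Poisson variable. Its variance is at least $L!\,s^L$, the squared norm of the monic Charlier polynomial. The estimator of the next section avoids this growth.

\section{Study of the synchrony rates}\label{sec:study}

We observe $M\geq3$ independent and identically distributed trials, and $\widehat\E$ denotes the average over these trials. Each trial satisfies two assumptions.

\begin{assumption}\label{A1}
The train $N_j$ is the superposition of a background point process $\overline N_j$ and of the spikes $x_j$ of all events $x\in\Pi$ such that $j\in A(x)$. Here $\Pi$ is a Poisson process of events with intensity $\nu$, and $\Pi,\overline N_1,\dots,\overline N_n$ are independent.
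\end{assumption}

\begin{assumption}\label{A2}
For each neuron $j$ and each interval $I\subset[a,b]$, the count $N_j(I)$ is stochastically dominated by a Poisson variable with mean $\lambda|I|$.
\end{assumption}

The bounds $\lambda$ and $\delta$ are known. The measure $\nu$ and the laws of the backgrounds are not. Assumption \ref{A2} holds when each train has a conditional intensity at most $\lambda$, so the backgrounds may be inhomogeneous and have refractory periods. It implies that $0\leq\theta(\cL,W)\leq\lambda(b-a)$.

\subsection{The weighted coincidence count}

Fix a pattern $\cL$ with $L$ elements. For a window $I$, let
\[
Z_I=\{j\in\cL:N_j(I)=0\}
\]
be the set of silent neurons. A full coincidence, $Z_I=\emptyset$, may be an incomplete event completed by accident. We correct for this by giving signed weights to the incomplete coincidences. The right weight does not depend on the number of silent neurons alone, because neurons which always fire together should count as one. We first define an effective number of silent neurons.

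Let $\mathcal R$ be the set of families $\rho=(\rho(A))$ of non-negative numbers, indexed by the non-empty subsets of $\cL$, such that $\sum_{A\ni j}\rho(A)\leq1$ for all $j\in\cL$. For $V,D\subset\cL$ and $k\geq0$, put
\[
\rho[V]=\sum_{A:\,A\cap V\neq\emptyset}\rho(A),\qquad
p_k^\rho(D)=\sum_{V\subset D}(-1)^{|V|+k}\binom{\rho[V]}{k}.
\]

\begin{prop}\label{prop:size}
For all $\rho\in\mathcal R$ and $D\subset\cL$, the numbers $p_k^\rho(D)$, $k\geq0$, are non-negative, their sum is at most $1$, and $p_0^\rho(D)=\one_{D=\emptyset}$. Moreover, let $\mu>0$ and $q=e^{-\mu}$, and let $Z$ be a random subset of $\cL$ with $\Pp(V\subset Z)=e^{-\mu\rho[V]}$ for all $V$. Then
\begin{equation}\label{eq:thin}
\E\,p_k^\rho(D\cap Z)=\sum_{w\geq k}p_w^\rho(D)\binom wkq^k(1-q)^{w-k}.
\end{equation}
\end{prop}

Thus $p^\rho(D)$ is the law of a random, possibly infinite, effective size of $D$. Dependent accidental spikes thin this size exactly as independent ones would thin the cardinality. The proof is given in Section \ref{proof:size}.

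\begin{rem}
If $\rho$ gives mass $1$ to each singleton, the effective size of $D$ is $|D|$. If $\rho(\cL)=1$, every non-empty set has effective size $1$.
\end{rem}

We now choose the weights. Fix $\alpha\in(0,1)$ and put
\[
\gamma=\min\Big\{1,\frac1{e^{\lambda\delta}-1}\Big\},\qquad
\ell=\log M,\qquad
\eta_L=\sqrt{\frac{L\log^2(2n)+\log(M/\alpha)}{M}}.
\]
A window is \emph{short} if its length is at most $\delta+h$, where $h$ is given below. Write $\mu=\lambda(\delta+h)$ and $\beta=e^\mu-1$.
\begin{itemize}
\item If $\lambda\delta<\log2$, choose $h$ so that $\mu=(\lambda\delta+\log2)/2$. Then $\beta<1$, and we put $\phi_k=(-\beta)^k$. These are the unbiased weights of \citet{Dvir2012}.
\item If $\lambda\delta\geq\log2$, put $h=\delta/\ell$, $r=\ell/(\ell+1)$, $s_0=2\gamma\max\{0,\log(1/\eta_L)\}$ and
\[
\phi_k=r^k\int_0^{s_0}e^{-s}\Lambda_k\big((1+\beta/r)s\big)\,ds,
\]
where $\Lambda_k(s)=\sum_i\binom ki(-s)^i/i!$ is the Laguerre polynomial.
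\end{itemize}
In both cases $\sum_k|\phi_k|<\infty$ by Lemma \ref{lem:weights} below. Hence the score $g_\rho=\sum_k\phi_kp_k^\rho$ depends continuously on $\rho$ in the compact set $\mathcal R$.

\begin{defin}[The weighted coincidence count]\label{def:est}
Let $j_0=\min\cL$. A \emph{grid window} is a short window whose endpoints belong to $\{a+i(b-a)/M:0\leq i\leq M\}$.
\begin{enumerate}
\item For a grid window $I$, let $\hat\rho\in\mathcal R$ minimize
\[
\widehat B_I(\rho)=\max_{D\subset\cL}\big|\widehat\E\,g_\rho(D\cap Z_I)-\one_{D=\emptyset}\big|,
\]
and put $\tilde\theta(\cL,I)=\widehat\E\big[N_{j_0}(I)\,g_{\hat\rho}(Z_I)\big]$.
\item For any other short window, use the value of $\tilde\theta$ on the largest grid window that it contains, or $0$ if there is none.
\item For a window $W=[u,v]$, let $I_i=[u+ih,\,u+ih+\delta+h]\cap W$, and let $i_*\geq0$ be the first index such that $v\in I_{i_*}$. Then $\hat\theta(\cL,W)$ is the point of $[0,\lambda(b-a)]$ closest to
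\[
\sum_{i=0}^{i_*}\tilde\theta(\cL,I_i)-\sum_{i=0}^{i_*-1}\tilde\theta(\cL,I_i\cap I_{i+1}).
\]
\end{enumerate}
\end{defin}

The family $\hat\rho$ is not meant to estimate the law of the accidental spikes. It only has to provide a score with a small bias.

\subsection{Non-asymptotic properties}

\begin{thm}\label{thm:upper}
There is a constant $C_0$, depending only on $\lambda$, $\delta$ and $b-a$, with the following property. Put
\[
\varepsilon_L=\begin{cases}
C_0\,\eta_L&\text{if }\lambda\delta<\log2,\\
C_0\,(\log M)^4\,\eta_L^{\gamma}&\text{if }\lambda\delta\geq\log2.
\end{cases}
\]
Under \ref{A1} and \ref{A2}, with probability at least $1-\alpha$,
\[
|\hat\theta(\cL,W)-\theta(\cL,W)|\leq\varepsilon_{|\cL|}
\quad\text{for every pattern $\cL$ and every window $W$.}
\]
\end{thm}

The proof is given in Section \ref{proof:upper}. Its main point is that step 1 of Definition \ref{def:est} does not overfit. Although $\rho$ has $2^L-1$ coordinates, each $p_k^\rho$ is an average of indicator functions whose mean description length is nearly linear in $L$.

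\subsection{Multiple pattern test}

\begin{defin}[The synchrony test]
For each pattern $\cL$ and each window $W$, the test rejects the hypothesis $\theta(\cL,W)=0$ when $\hat\theta(\cL,W)>\varepsilon_{|\cL|}$.
\end{defin}

Call \emph{assemblies of $W$} the patterns which are maximal for inclusion among those with $\theta(\cL,W)>0$. The next result follows at once from Theorem \ref{thm:upper}.

\begin{cor}\label{cor:test}
Under \ref{A1} and \ref{A2}, the following statements hold together with probability at least $1-\alpha$.
\begin{itemize}
\item No true hypothesis is rejected. In particular, the family-wise error rate over all patterns and all windows is at most $\alpha$.
\item The hypothesis is rejected whenever $\theta(\cL,W)>2\varepsilon_{|\cL|}$.
\item On each window whose assemblies all satisfy this inequality, the maximal rejected patterns are exactly the assemblies.
\end{itemize}
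\end{cor}

\section{Optimality Study: Poissonian Framework}\label{sec:opt}

The lower bounds already hold in a small class $\mathcal P_0$ of stationary models. In these models the backgrounds are homogeneous Poisson processes. Events start at the points of a homogeneous Poisson process on $\mathbb R$, and their sets of neurons are independent and identically distributed. Each neuron of an event fires after an independent delay, uniform on $[0,\delta]$. Every train is then a homogeneous Poisson process, and we require its rate to be at most $\lambda$.

\subsection{Synchrony rates}

Let
\[
R(n,L,M)=\inf_{\check\theta}\ \sup_{\mathcal P_0}\ \E\max_{2\leq|\cL|\leq L}
\big|\check\theta(\cL)-\theta(\cL,[a,b])\big|,
\]
where the infimum is over all estimators based on the spike times of the $M$ trials.

\begin{thm}\label{thm:lower}
There are $c>0$ and $M_0$, depending only on $\lambda$, $\delta$ and $b-a$, such that the following holds for $2\leq L\leq\min(n,M)$.
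\begin{enumerate}
\item For every value of $\lambda\delta$, we have $R(n,L,M)\geq c\sqrt{L/M}$.
\item If $\lambda\delta>\log2$, $M\geq M_0$ and $L\geq(\log M)^6$, then
\[
R(n,L,M)\geq c\,(\log M)^{-7}\,(L/M)^{\gamma/2}.
\]
\item Under the conditions of item 2, fix one pattern $\cL$ with $L$ elements. There are two models in $\mathcal P_0$, one with $\theta(\cL,[a,b])=0$ and one with
\[
\theta(\cL,[a,b])\geq c\,(\log M)^{-4}M^{-\gamma/2},
\]
such that the two error probabilities of any test between them add up to at least $1/2$.
\end{enumerate}
\end{thm}

The proof is given in Section \ref{proof:lower}. Theorem \ref{thm:upper} with $\alpha=1/M$ bounds the same risk by $\varepsilon_L+\lambda(b-a)/M$. Hence the minimax risk is $(L/M)^{\gamma/2}$, up to powers of $\log n$ and $\log M$, when $\lambda\delta\leq\log2$ and under the conditions of item 2. This is true both for $\mathcal P_0$ and for the whole model. Item 3 shows that the exponent $\gamma$ is also the right one for the mere detection of a single large pattern.

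\begin{rem}
Some lower bound on $L$ is necessary in items 2 and 3, since for fixed $L$ the empirical cumulant converges at rate $M^{-1/2}$.
\end{rem}

\begin{rem}
The critical firing rate $(\log2)/\delta$ is about $69$Hz for $\delta=10$ms, and $28$Hz for $\delta=25$ms. The Poissonian simulations of \citet{CL}, with rates up to about $20$Hz and $\delta=10$ms, lie well below it. Above it the cost rises quickly. The power of $1/\varepsilon$ in \eqref{eq:intro} is about $3.4$ for $\lambda\delta=1$ and $12.8$ for $\lambda\delta=2$.
\end{rem}

\subsection{Constellation rates}

In $\mathcal P_0$, the synchrony rates determine the constellation rates by inclusion and exclusion. This inversion is unstable, and no other method does well.

\begin{prop}\label{prop:const}
There are $c>0$ and $n_0$, depending only on $\lambda$, $\delta$ and $b-a$, such that, if $n\geq n_0$ and $M\leq\exp(cn^{1/3})$, every estimator $\check\theta$ satisfies
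\[
\sup_{\mathcal P_0}\ \E\big|\check\theta-\theta^{=}(\{1,2\},[a,b])\big|\geq c.
\]
\end{prop}

The proof is given in Section \ref{proof:const}. The same power $n^{1/3}$ appears in population recovery with flipped bits \citep{De2017,PSW}.

\section{Conclusion}\label{sec:conclusion}

In the injection model, synchrony of high order is not statistically out of reach. The synchrony rates of all patterns of at most $L$ neurons can be estimated and tested on all windows, with a number of trials linear in $L$ up to logarithmic factors. The dependence on the accuracy is governed by the single number $\lambda\delta$, and it changes at $\log2$. The difficulty usually attributed to large populations is real for constellations.

These results have limits. Constants and logarithmic factors were not optimized, and the test has not been calibrated on data of realistic size. Definition \ref{def:est} involves a minimization in dimension $2^L-1$, and we do not know whether the same rate can be reached in time polynomial in $L$. The factor $L$ is shown to be necessary for simultaneous estimation, but not for a single pattern. Finally, \ref{A1} allows refractory backgrounds, but it does not cover mutually exciting Hawkes processes or common rate fluctuations between trials.

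\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:size}}\label{proof:size}

For $t\geq0$ and $z=1-e^{-t}$, the binomial series gives
\begin{equation}\label{eq:gf}
G(D,t):=\sum_{V\subset D}(-1)^{|V|}e^{-t\rho[V]}=\sum_{k\geq0}p_k^\rho(D)z^k.
\end{equation}
Taking $t=0$ gives the value of $p_0^\rho(D)$. The assumption on $Z$ gives $\E\,G(D\cap Z,t)=G(D,t+\mu)$. Since $1-e^{-t-\mu}=1-q+qz$, identifying the coefficients of $z^k$ proves \eqref{eq:thin}.

It remains to show that the $p_k^\rho(D)$ are probabilities of disjoint events. Let $E_A$ be independent exponential variables with rates $\rho(A)$, as in the shock model of \citet{MO}, and let
\[
\tau=\max_{j\in D}\ \min_{A\ni j}E_A,
\]
with $\tau=0$ if $D=\emptyset$. By inclusion and exclusion, $G(D,t)=\Pp(\tau\leq t)$.

\paragraph{Exploration.}
We compute $\tau$ in rounds, starting from $D_0=D$. At round $i$, if $D_{i-1}\neq\emptyset$, let $j_i=\min D_{i-1}$. Let $t_i=\min_{A\ni j_i}E_A$, attained at $A_i$, and put $D_i=D_{i-1}\setminus A_i$. If $t_i=\infty$, we stop. Then $\tau=\max_it_i$.

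Condition on the rounds before $i$. For a set $A$ other than $A_1,\dots,A_{i-1}$, they reveal only that
\[
E_A>s_A:=\max\{t_{i'}:i'<i,\ j_{i'}\in A\}\qquad(\max\emptyset=0).
\]
None of $A_1,\dots,A_{i-1}$ contains $j_i$. By lack of memory, $(t_i,A_i)$ is therefore distributed as the earliest point of a Poisson process with intensity
\begin{equation}\label{eq:round}
\rho(A)\,\one_{j_i\in A}\,\one_{t>s_A}\,dt.
\end{equation}

\paragraph{Simulation by records.}
A \emph{table} is a map $\omega$ which assigns to each $j\in\cL$ either $\emptyset$ or a subset of $\cL$ containing $j$. Let $\omega_1,\omega_2,\dots$ be independent copies of any random table $\omega$ such that
\begin{equation}\label{eq:table}
\Pp(\omega(j)=A)=\rho(A)\quad\text{for all $j$ and all $A\ni j$}.
\end{equation}
Such a table exists because $\rho\in\mathcal R$. Let $\xi_1,\xi_2,\dots$ be independent standard exponential variables, independent of the tables.

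Read the pairs $(\xi_m,\omega_m)$ in order, using each only once. Round $i$ ends at the first pair such that
\begin{enumerate}
\item $\xi_m$ exceeds all the values read earlier in this round,
\item the set $A=\omega_m(j_i)$ is non-empty, and
\item $\xi_m>s_A$.
\end{enumerate}
We then put $(t_i,A_i)=(\xi_m,A)$. At the start of a round, the unread pairs are independent of the past. By lack of memory, the successive records of standard exponential variables form a Poisson process of rate $1$. Marking them with the tables and imposing conditions 2 and 3 produces the intensity \eqref{eq:round}. So this procedure has the same law as the exploration.

Let $K$ be the total number of pairs read. If a round never ends, then $K=\tau=\infty$. Otherwise each round ends with its own largest value, so $\tau=\max(\xi_1,\dots,\xi_K)$. Now conditions 1 and 3 only compare the $\xi_m$ with each other. Hence
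\[
\one_{K=k}=\chi_k(D;\sigma,\omega_1,\dots,\omega_k),
\]
where $\sigma$ is the permutation which orders $\xi_1,\dots,\xi_k$, and $\chi_k$ is a deterministic function which does not depend on $\rho$. The permutation $\sigma$ is uniform and independent of $\max(\xi_1,\dots,\xi_k)$. It follows that $\Pp(\tau\leq t)=\sum_k\Pp(K=k)z^k$. Comparing with \eqref{eq:gf}, we obtain
\begin{equation}\label{eq:mixture}
p_k^\rho(D)=\Pp(K=k)=\E\,\chi_k(D;\sigma,\omega_1,\dots,\omega_k).
\end{equation}
This proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{proof:upper}

We first show that the tables can be chosen with short descriptions.

\begin{lem}\label{lem:code}
One can assign to each table a number $|\omega|\in[0,\infty]$, with $\sum_\omega e^{-|\omega|}\leq1$, so that for every $\rho\in\mathcal R$ some random table satisfies \eqref{eq:table} and
\[
\E|\omega|\leq2L(1+\log L)\log(2L+4).
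\]
\end{lem}

\begin{proof}
Let items arrive according to independent Poisson processes. The set $A$ arrives at rate $\rho(A)$. For each $j$, a blank item with the single element $j$ arrives at rate $1-\sum_{A\ni j}\rho(A)$. Let $\omega(j)$ be the first item containing $j$, or $\emptyset$ if that item is blank. Items containing $j$ arrive at total rate $1$, so \eqref{eq:table} holds.

Let $T$ be the first time at which every neuron has appeared. Since $\Pp(T>t)\leq Le^{-t}$, we have $\E T\leq1+\log L$. The total size of the items arrived by time $t$ is a compound Poisson process with mean $Lt$. By optional stopping, its mean at time $T$ is $L\,\E T$.

Write down the items arrived by time $T$, each as the list of its elements followed by one of two end marks (set or blank). This word uses an alphabet of $L+2$ letters, and its mean length is at most $2L(1+\log L)$. It determines $\omega$ by a rule which does not involve $\rho$. Define $|\omega|$ as $\log(2L+4)$ times the length of the shortest word giving $\omega$, or $\infty$ if there is none. Then $\sum_\omega e^{-|\omega|}\leq\sum_{i\geq1}(L+2)^i(2L+4)^{-i}=1$.
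\end{proof}

\begin{lem}\label{lem:dev}
With probability at least $1-\alpha$, for every pattern $\cL$, every grid window $I$, every $D\subset\cL$, $k\geq0$ and $\rho\in\mathcal R$, and both choices $Y=1$ and $Y=N_{j_0}(I)$,
\[
\big|(\widehat\E-\E)\big[Yp_k^\rho(D\cap Z_I)\big]\big|\leq C\big((k+1)\eta_L+(k+1)^2\eta_L^2\big),
\qquad L=|\cL|.
\]
\end{lem}

\begin{proof}
Fix $\cL,I,D,Y,k$, a permutation $\sigma$ and tables $\omega_1,\dots,\omega_k$. The variable
\[
X=Y\chi_k(D\cap Z_I;\sigma,\omega_1,\dots,\omega_k)
\]
lies between $0$ and $Y$, and $\E e^Y\leq C$ by \ref{A2}. By Bernstein's inequality \citep[Theorem 2.10]{BLM}, for every $u>0$,
\begin{equation}\label{eq:bern}
|(\widehat\E-\E)X|\leq C\big(\sqrt{u/M}+u/M\big)
\end{equation}
except with probability $2e^{-u}$. We take
\[
u=\log\frac{8(M+1)^2}{\alpha}+L\log(4n)+\log(2^kk!)+\sum_{i=1}^k|\omega_i|.
\]
There are at most $(M+1)^2$ grid windows, at most $(2n)^L$ pairs $(\cL,D)$ with $|\cL|=L$, two choices of $Y$ and $k!$ permutations. By Lemma \ref{lem:code}, the exceptional probabilities add up to at most $\alpha$.

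Suppose that all the inequalities \eqref{eq:bern} hold. This event does not involve $\rho$. Given any $\rho$, average them over a uniform $\sigma$ and over independent tables with the law provided by Lemma \ref{lem:code}. By \eqref{eq:mixture}, the average of $X$ is $Yp_k^\rho(D\cap Z_I)$. The average of $u$ is at most $C(k+1)^2M\eta_L^2$. Jensen's inequality concludes the proof.
\end{proof}

\begin{lem}\label{lem:weights}
Let $q=e^{-\mu}$ and $\Phi_w=\sum_k\binom wkq^k(1-q)^{w-k}\phi_k$. If $\lambda\delta<\log2$, then $\Phi_w=\one_{w=0}$. If $\lambda\delta\geq\log2$ and $\eta_L\leq1$, then
\[
|\Phi_w-\one_{w=0}|\leq2\eta_L^\gamma,\qquad|\phi_k|\leq C\ell\,r^k\eta_L^{\gamma-1}.
\]
If $\lambda\delta\geq\log2$ and $\eta_L>1$, all the $\phi_k$ vanish.
\end{lem}

\begin{proof}
The first claim holds because $1-q-q\beta=0$, and the last because $s_0=0$. For the second we use three facts:
\[
\sum_k\binom wkv^k(1-v)^{w-k}\Lambda_k(s)=\Lambda_w(vs),\qquad
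\int_0^\infty e^{-s}\Lambda_w(s)\,ds=\one_{w=0},
\]
and $|\Lambda_w(s)|\leq e^{s/2}$ for $s\geq0$. The two identities follow from the definition of $\Lambda_w$, and the inequality is in \citet[(7.21.3)]{Szego}. With $v=qr/(1-q+qr)=(1+\beta/r)^{-1}$, we get
\[
\Phi_w=(1-q+qr)^w\int_0^{s_0}e^{-s}\Lambda_w(s)\,ds.
\]
Thus $|\Phi_w-\one_{w=0}|\leq\int_{s_0}^\infty e^{-s/2}ds=2\eta_L^\gamma$. Since $\beta\geq1$, we also have
\[
|\phi_k|\leq r^ks_0\exp\big(s_0(\beta/r-1)/2\big).
\]
Now $\beta/r\leq1/\gamma+C/\ell$, and $s_0\leq\ell$ because $\eta_L\geq M^{-1/2}$. Finally $\exp(s_0(1/\gamma-1)/2)=\eta_L^{\gamma-1}$.
\end{proof}

We now work on the event of Lemma \ref{lem:dev} and fix $\cL$. The error of $\hat\theta$ never exceeds $\lambda(b-a)$. Taking $C_0\geq\lambda(b-a)$, we may therefore assume that $\eta_L\leq1$, and that $\ell\eta_L\leq1$ if $\lambda\delta\geq\log2$. Multiply the bound of Lemma \ref{lem:dev} by $|\phi_k|$ and sum over $k$. Since $\sum_k(k+1)^ir^k\leq C\ell^{i+1}$ for $i=1,2$, we obtain, uniformly in $\rho$, $D$, $I$ and $Y$,
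\begin{equation}\label{eq:Delta}
\big|(\widehat\E-\E)[Yg_\rho(D\cap Z_I)]\big|\leq\Delta:=
\begin{cases}C\eta_L&\text{if }\lambda\delta<\log2,\\ C\ell^3\eta_L^\gamma&\text{if }\lambda\delta\geq\log2.\end{cases}
\end{equation}

\paragraph{The selected score has a small bias.}
Fix a grid window $I$, and define $B_I(\rho)$ as $\widehat B_I(\rho)$ with $\E$ in place of $\widehat\E$. Define $\rho_I$ by
\[
\mu\rho_I(A)=\nu\{x:A_I(x)\cap\cL=A\}-\sum_{j\in\cL}\one_{A=\{j\}}\log\Pp(\overline N_j(I)=0).
\]
By \ref{A1}, $\Pp(V\subset Z_I)=e^{-\mu\rho_I[V]}$ for all $V\subset\cL$. For $V=\{j\}$ this probability is at least $e^{-\mu}$ by \ref{A2}, so $\rho_I\in\mathcal R$. Proposition \ref{prop:size} gives
\[
\E\,g_{\rho_I}(D\cap Z_I)-\one_{D=\emptyset}=\sum_wp_w^{\rho_I}(D)\,(\Phi_w-\one_{w=0}).
\]
The $p_w^{\rho_I}(D)$ are non-negative with sum at most $1$, so $B_I(\rho_I)\leq C\Delta$ by Lemma \ref{lem:weights}. By \eqref{eq:Delta} and the choice of $\hat\rho$,
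\begin{equation}\label{eq:bias}
B_I(\hat\rho)\leq\widehat B_I(\hat\rho)+\Delta\leq\widehat B_I(\rho_I)+\Delta\leq B_I(\rho_I)+2\Delta\leq C\Delta.
\end{equation}

\paragraph{Short windows.}
Let $\cL'=\cL\setminus\{j_0\}$, which is non-empty. If $N_{j_0}(I)>0$, then $Z_I=\cL'\cap Z_I$. The set $\cL'\cap Z_I$ is independent of $\overline N_{j_0}$. Hence the Mecke formula \citep[Theorem 4.1]{LP} gives, for every deterministic $\rho$,
\begin{align*}
\E\big[N_{j_0}(I)g_\rho(Z_I)\big]={}&\E\big[\overline N_{j_0}(I)\big]\,\E\,g_\rho(\cL'\cap Z_I)\\
&+\int\one_{j_0\in A_I(x)}\,\E\,g_\rho\big((\cL'\setminus A_I(x))\cap Z_I\big)\,\nu(dx).
\end{align*}
Replace each expectation $\E\,g_\rho(D\cap Z_I)$ by $\one_{D=\emptyset}$. The right-hand side becomes $\theta(\cL,I)$, and the error is at most $\E[N_{j_0}(I)]B_I(\rho)\leq\mu B_I(\rho)$. This bound and \eqref{eq:Delta} hold for all $\rho$, so they can be evaluated at $\hat\rho$. With \eqref{eq:bias}, they give
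\begin{equation}\label{eq:short}
|\tilde\theta(\cL,I)-\theta(\cL,I)|\leq C\Delta.
\end{equation}
Rounding a short window to the grid removes a length of at most $2(b-a)/M$. An event lost in this way has a spike of a neuron of $\cL$ in the removed part. So $\theta$ changes by at most $2L\lambda(b-a)/M\leq C\Delta$, and \eqref{eq:short} holds for all short windows.

\paragraph{Arbitrary windows.}
Let $S\subset W$ be a finite non-empty set of diameter at most $\delta$. It is contained in $I_i$ for $i=\min\{i_*,\lfloor(\min S-u)/h\rfloor\}$. The indices $i\leq i_*$ with $S\subset I_i$ are consecutive. Therefore
\[
\sum_{i=0}^{i_*}\one_{S\subset I_i}-\sum_{i=0}^{i_*-1}\one_{S\subset I_i\cap I_{i+1}}=1,
\]
whereas all these terms vanish if $S\not\subset W$. Apply this to $S=\{x_j:j\in\cL\}$ and integrate over the events with $\cL\subset A(x)$. We obtain
\[
\theta(\cL,W)=\sum_{i=0}^{i_*}\theta(\cL,I_i)-\sum_{i=0}^{i_*-1}\theta(\cL,I_i\cap I_{i+1}).
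\]
There are at most $1+2(b-a)/h$ terms. This is at most $C$ if $\lambda\delta<\log2$, and at most $C\ell$ otherwise. Each term satisfies \eqref{eq:short}, and the projection on $[0,\lambda(b-a)]$ does not increase the error. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{proof:lower}

The symbols $\mu$, $q$ and $r$ are redefined in this section. We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Recall that $H$ is a distance, that it bounds the total variation distance, and that it cannot increase under a Markov kernel. Its square is jointly convex and subadditive over products.

\paragraph{A family of models.}
Take $m$ disjoint blocks of $d\geq2$ neurons, with $md\leq L$. Take also a rate $0<\kappa\leq\lambda/2$ and two laws $\pi_0,\pi_1$ on $\{0,\dots,d\}$. For $\sigma\in\{0,1\}^m$, define $P_\sigma\in\mathcal P_0$ as follows. The backgrounds have rate $\lambda-\kappa$, and events start at rate $\kappa$. Each event chooses a uniform block $i$, a number $w$ with law $\pi_{\sigma_i}$, and a uniform set of $w$ absent neurons in block $i$. It involves all the other neurons. Empty events are discarded.

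Put $\mu=(\lambda-\kappa)\delta$. For $e\in\{0,1\}$, let $Q_e$ be the law of the following vector of $d$ counts. Draw $w$ from $\pi_e$, and choose a uniform set of $w$ coordinates. Take independent Poisson variables with mean $\mu$ on all coordinates, and add $1$ outside the chosen set.

\begin{lem}\label{lem:red}
If $\sigma$ and $\sigma'$ differ in one coordinate, then
\begin{equation}\label{eq:hyb}
H^2\big(P_\sigma^{\otimes M},P_{\sigma'}^{\otimes M}\big)\leq C\,\frac{M\kappa}{m}\,H^2(Q_0,Q_1).
\end{equation}
If the right-hand side is at most $1/4$, then $R(n,L,M)\geq c\kappa|\pi_1(0)-\pi_0(0)|$.
\end{lem}

\begin{proof}
Let $i$ be the coordinate. Condition on the starting times and chosen blocks of all events, which have the same law in both models. Let $K$ be the number of events which choose block $i$ and start in $[a-\delta,b]$. Change their laws one at a time.

Consider the step which changes an event starting at $t$. Superpose on $[t,t+\delta]$ the backgrounds of block $i$ and the spikes of this event in block $i$. The resulting counts have law $Q_0$ or $Q_1$. Given the counts, the times are independent and uniform in both cases. All other spikes are independent of this superposition, and their law does not change. Hence the step moves the law of the trial by at most $H(Q_0,Q_1)$.

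By the triangle inequality and convexity, $H^2(P_\sigma,P_{\sigma'})\leq\E[K^2]H^2(Q_0,Q_1)$. Since $K$ is Poisson with mean $\kappa(b-a+\delta)/m\leq C$, we have $\E[K^2]\leq C\kappa/m$. This proves \eqref{eq:hyb}.

For a non-empty set $S$ of blocks, let $\cL_S$ be their union. Under $P_\sigma$,
\begin{equation}\label{eq:value}
\theta(\cL_S,[a,b])=v_S\,\frac\kappa m\Big(m-|S|+\sum_{i\in S}\pi_{\sigma_i}(0)\Big).
\end{equation}
Here $v_S\geq b-a-\delta$ is the integral, over the starting time, of the probability that $|\cL_S|$ jittered spikes all fall in $[a,b]$. Given any $\sigma\neq\sigma'$, let $S$ be the larger of $\{i:\sigma_i>\sigma_i'\}$ and $\{i:\sigma_i<\sigma'_i\}$. We see that the two families of synchrony rates differ, in the maximum norm, by at least
\[
(b-a-\delta)\,\kappa\,|\pi_1(0)-\pi_0(0)|\,\frac{\#\{i:\sigma_i\neq\sigma_i'\}}{2m}.
\]
Given an estimator, let $\hat\sigma$ index the closest of these $2^m$ families. This at most doubles the error. Neighbouring models are at total variation distance at most $1/2$. By Assouad's lemma \citep[Theorem 2.12]{Tsybakov}, there is $\sigma$ under which $\hat\sigma$ has on average at least $m/4$ wrong coordinates. The result follows.
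\end{proof}

The next lemma uses an extremal function of the kind found by \citet{PSW}. The additional work is to show that the values of the non-zero counts, which have no counterpart in population recovery, give almost no information.

\begin{lem}\label{lem:two}
Let $\lambda\delta>\log2$ and let $M$ be large enough. Let $\ell=\log M$, $\kappa=\lambda/\ell$, $d\geq\ell^6$ and $1/M\leq\zeta\leq1$. There are laws $\pi_0,\pi_1$ such that
\[
\pi_0(0)=0,\qquad\pi_1(0)\geq c\,\ell^{-2}\zeta^\gamma,\qquad H^2(Q_0,Q_1)\leq C\ell^2\zeta^2.
\]
\end{lem}

\begin{proof}
Put $q=e^{-\mu}$ and $\bar q=1-q$. Then $q=e^{-\lambda\delta}+O(1/\ell)$, and $\bar q\geq1/2$ for large $M$.

\emph{The two laws.} Let $s=\gamma\log(1/\zeta)\in[0,\ell]$, $r=\ell/(\ell+2)$ and
\[
F_0(z)=\exp\Big(-s\,\frac{1+rz}{1-rz}\Big).
\]
Since $|F_0|\leq1$ for $|z|<1/r$, its Taylor coefficient of order $w$ has modulus at most $r^w$. Let $\mathcal D$ be the disc $|z-\bar q|\leq q+1/\ell$. The disc $r\mathcal D$ has the real diameter $[x_-,x_+]\subset(-1,1)$, where
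\[
x_-=1-2e^{-\lambda\delta}+O(1/\ell),\qquad x_+=1-\frac1{\ell+2}\leq1-\frac1{3\ell}.
\]
On $r\mathcal D$, the real part of $(1+z)/(1-z)$ is smallest at $x_-$, where it is at least $1/\gamma-C/\ell$. Hence $|F_0|\leq C\zeta$ on $\mathcal D$.

Let $J=\lceil6\ell^2\rceil$, and let $F_1$ be the sum of the terms of $F_0$ of degree less than $J$. On $\mathcal D$, we have $|F_0-F_1|\leq\sum_{w\geq J}x_+^w\leq3\ell M^{-2}\leq C\zeta$. Therefore the polynomial
\[
F(z)=\tfrac12(1-z)F_1(z)=\sum_{w=0}^Jf_wz^w
\]
satisfies $|f_w|\leq1$, $f_0=\zeta^\gamma/2$, $\sum_wf_w=0$, and $|F|\leq C\zeta$ on $\mathcal D$. Put $J'=\lceil J/q\rceil$, so that $J\leq J'\leq C\ell^2\leq d/2$. Let $\pi_0$ be uniform on $\{1,\dots,J'\}$, and let $\pi_1(w)=\pi_0(w)+f_w/J'$, with $f_w=0$ for $w>J$. These are probability laws with the required masses at $0$.

\emph{The difference of the densities.} Let $U_k$ be the law of a vector with $k$ zeros at uniform positions, the other coordinates being independent and distributed as $1$ plus a Poisson variable with mean $\mu$. To each non-zero count $x$ attach the number $y=\mu/(\bar qx)$. It is the ratio of the Poisson law conditioned to be positive to the shifted Poisson law. Under $U_k$, these $d-k$ numbers are independent, have mean $1$ and lie in $(0,y_*]$, where $1\leq y_*=\mu/\bar q\leq C$.

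Let $Y_i$ and $T_i$ be the averages of $\prod y$ and $\prod(y-1)$ over the sets of $i$ non-zero coordinates. On the vectors with exactly $k$ zeros, the law with $w\geq k$ absent neurons has density
\begin{equation}\label{eq:dens}
\binom wkq^k\bar q^{\,w-k}Y_{w-k}=\binom wkq^k\bar q^{\,w-k}\sum_i\binom{w-k}iT_i
\end{equation}
with respect to $U_k$. So $Q_0$ and $Q_1$ agree on the vectors with more than $J$ zeros. For $k\leq J$, the density of $J'(Q_1-Q_0)$ is $\psi_k=\sum_{i\leq J}F_{k,i}T_i$, where $F_{k,i}$ is the coefficient of $z^kt^i$ in $F(qz+\bar q+\bar qt)$. Cauchy's estimate on $|z|=1$, $|t|=1/\ell$ gives $|F_{k,i}|\leq C\zeta\ell^i$. The $T_i$ are orthogonal under $U_k$, with
\[
\int T_i^2\,dU_k\leq y_*^{2i}\binom{d-k}i^{-1}\leq\Big(\frac{2y_*^2J}d\Big)^i\qquad(i\leq J).
\]
Since $J\ell^2/d\leq C\ell^{-2}$, we conclude that, for large $M$,
\begin{equation}\label{eq:psi}
\int\psi_k^2\,dU_k\leq C\zeta^2.
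\end{equation}

\emph{A lower bound on the density of $Q_0$.} Fix $k\leq J$. Let $G_k$ be the event that the average $\bar y$ of the $d-k$ numbers $y$ is at least $1-1/(4J')$. For large $M$, Hoeffding's inequality gives
\begin{equation}\label{eq:good}
U_k(G_k^c)\leq\exp(-cd/J'^2)\leq\exp(-c\ell^2)\leq\zeta^2.
\end{equation}
Let $i\leq J'$. Summing successively over $i$ distinct coordinates, we get on $G_k$, for large $M$,
\[
Y_i\geq\Big(\bar y-\frac{iy_*}{d-k}\Big)^i\geq\Big(1-\frac1{2J'}\Big)^{J'}\geq\frac12.
\]
Moreover, some $w\in\{1,\dots,J'\}$ satisfies $\binom wkq^k\bar q^{\,w-k}\geq1/(J'+1)$. For $k=0$, take $w=1$. For $k\geq1$, take the smallest $w$ with $(w+1)q\geq k$; then $k=\lfloor(w+1)q\rfloor$ is a mode of this binomial law. By \eqref{eq:dens}, the density of $Q_0$ is at least $1/(4J'^2)$ on $G_k$.

\emph{Conclusion.} We use $(\sqrt u-\sqrt v)^2\leq(u-v)^2/v$ on $G_k$, and $(\sqrt u-\sqrt v)^2\leq|u-v|$ outside. With the Cauchy--Schwarz inequality,
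\[
H^2(Q_0,Q_1)\leq\sum_{k=0}^J\Big[4\int\psi_k^2\,dU_k+\Big(U_k(G_k^c)\int\psi_k^2\,dU_k\Big)^{1/2}\Big].
\]
By \eqref{eq:psi} and \eqref{eq:good}, this is at most $C\ell^2\zeta^2$.
\end{proof}

\paragraph{Proof of item 1.}
Take $d=2$, $m=\lfloor L/2\rfloor$ and $\kappa=\lambda/2$. Let $\pi_0$ and $\pi_1$ be supported on $\{0,2\}$, with $\pi_0(0)=1/2$ and $\pi_1(0)=1/2+t$. Then $H^2(Q_0,Q_1)\leq H^2(\pi_0,\pi_1)\leq4t^2$. Lemma \ref{lem:red} applies with $t=c\sqrt{m/M}$ for a small enough $c$.

\paragraph{Proof of item 2.}
Take $d=\lceil\ell^6\rceil$ and $m=\lfloor L/d\rfloor\geq L/(2d)$. Use the laws of Lemma \ref{lem:two} with $\zeta=\ell^{-1}\sqrt{m/M}$. The right-hand side of \eqref{eq:hyb} is at most $C/\ell$, which is below $1/4$ for large $M$. Hence
\[
R(n,L,M)\geq c\,\ell^{-3}\zeta^\gamma\geq c\,\ell^{-7}(L/M)^{\gamma/2}.
\]

\paragraph{Proof of item 3.}
Take the single block $\cL$, so that $m=1$ and $d=L$, and take $\zeta=\ell^{-1}M^{-1/2}$. By \eqref{eq:hyb}, the two laws of the sample are at total variation distance at most $1/2$ for large $M$. By \eqref{eq:value}, the synchrony rate is $0$ in one model and at least $c\,\ell^{-3}\zeta^\gamma\geq c\,\ell^{-4}M^{-\gamma/2}$ in the other. \qed

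\subsection{Proof of Proposition \ref{prop:const}}\label{proof:const}

We use the moment matching method of \citet{LNS}. Put $d=n-2$, $\mu=\lambda\delta/2$,
\[
k=\lfloor c_1d^{1/3}\rfloor,\qquad t_*=\sqrt{\frac{\mu k}{4ed}},
\]
where $c_1$ is a small constant. For large $n$, we have $2/d\leq t_*\leq1$.

Suppose that a polynomial $P$ of degree at most $k$ is within $1/4$ of $(1-t)^d$ on $[0,t_*]$. Then $|P|\leq5/4$ on this interval, and $P(0)-P(2/d)\geq1/2-e^{-2}>1/3$. Markov's inequality for polynomials, $\max|P'|\leq2k^2t_*^{-1}\max|P|$, gives
\[
\frac13\leq\frac{5k^2}{dt_*}=10\sqrt{\frac{ek^3}{\mu d}}.
\]
This is false if $c_1$ is small enough. By the Hahn--Banach and Riesz theorems, there is a signed measure on $[0,t_*]$ of total variation norm $1$ which annihilates the polynomials of degree at most $k$, and whose integral of $(1-t)^d$ is at least $1/4$. Twice its positive and negative parts are probability laws $\Gamma_0,\Gamma_1$. They have the same moments up to order $k$, and their integrals of $(1-t)^d$ differ by at least $1/2$.

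Define two models in $\mathcal P_0$, with backgrounds of rate $\lambda/2$ and events of rate $\lambda/2$. Each event involves neurons $1$ and $2$. It draws $t$ from $\Gamma_0$ in one model and from $\Gamma_1$ in the other, and it involves each other neuron independently with probability $t$. The two values of $\theta^=(\{1,2\},[a,b])$ differ by at least $\lambda(b-a-\delta)/4$.

Let $Q_0,Q_1$ be the laws of the counts produced in neurons $3,\dots,n$ by one event and by the backgrounds, during the time $\delta$ which follows the start of the event. With respect to independent Poisson variables with mean $\mu$, the law $Q_i$ has density
\[
\int\prod_{j=3}^n\Big(1+t\,\frac{x_j-\mu}\mu\Big)\,\Gamma_i(dt).
\]
Expand the product. The terms are orthogonal, and those of degree at most $k$ are the same for both laws. The mean square of the difference of the densities is therefore at most
\[
\sum_{i>k}\binom di\frac{t_*^{2i}}{\mu^i}\leq\sum_{i>k}\Big(\frac{edt_*^2}{\mu i}\Big)^i\leq4^{-k}.
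\]
Hence $H^2(Q_0,Q_1)\leq\int|dQ_0-dQ_1|\leq2^{-k}$. The proof of \eqref{eq:hyb}, with the single block $\{3,\dots,n\}$, bounds the squared Hellinger distance between the two laws of the sample by $CM2^{-k}$. This is at most $1/4$ if $M\leq\exp(cn^{1/3})$, with $c$ small and $n$ large. The total variation distance is then at most $1/2$, and Le Cam's two-point bound concludes the proof. \qed

\end{document}
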